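# Overcoming Dilution without Principal Ignorability: Minimax Rates for Vaccine Effects in the Naturally Infected

Claude

*Autonomous unpublished manuscript*

## Abstract

When only a fraction $\rho$ of trial participants would be infected without vaccine, the effect of vaccination on an all-cause outcome is diluted, and a comparison of arms needs on the order of $\rho^{-2}$ participants. Codi et al. (2026) proposed the effect in the *Naturally Infected* as a remedy. In their simulations it brought more power only under principal ignorability, which excludes unmeasured confounding between infection and outcome. We show that infection status alone cannot remove dilution, but that continuing infection surveillance after the outcome is recorded can. Our model allows unmeasured frailty that is arbitrarily related to the outcome and to vaccine response, unknown seasonality and waning, and bounded drift in individual risk. For every bounded moment of the frailty above the first, we determine the minimax error up to constants, jointly in the sample size, the attack rate, the amount of extra surveillance and the drift. Whenever the usual estimator can be improved in order, the optimal rate is attained by an explicit extrapolation based on the order in which cases occur. For rare infections and stable risk, on the order of $\rho^{-1}$ participants suffice, just as if the principal strata were observed.

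## 1 Introduction

A vaccine that prevents an infection also prevents some of what follows from it, such as antibiotic courses, hospital stays and lost growth. These outcomes have many other causes. If a fraction $\rho$ of the placebo arm is infected, only that fraction stands to benefit, while everybody contributes noise. An effect of size $\delta$ among them moves the mean of the arm by $\rho\delta$, so detecting it takes about $1/(\rho^2\delta^2)$ participants.

Codi et al. (2026) approached this problem through the Naturally Infected, the people who would be infected under placebo. They identified the effect in this group under either an exclusion restriction or partial principal ignorability. They consider the exclusion restriction often plausible, but their simulations found that it gave no more power than the marginal comparison. Principal ignorability did give more power, and they concluded that it will likely be needed in practice.

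Principal ignorability lowers the required sample size to about $1/(\rho\delta^2)$. It does so by asserting that, given measured covariates, the people whom the vaccine protects are no more prone to the outcome than the people who would have escaped infection anyway. As Codi et al. point out, shared routes of exposure can make this false. The practical question is therefore whether a trial can have the smaller sample size when such confounding is present.

We answer this question in two steps. We first show that the finding from their simulations reflects a limit on all methods. We then consider trials that keep recording infections after the outcome has been measured. Participants infected in this later period are selected for high risk, but their infection cannot have caused their outcome. They are still imperfect controls, because the most susceptible people have already been removed and because risk may change over time.

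Using future cases as controls is an established idea. Our main result, Theorem 2, determines how much it can achieve, with matching upper and lower bounds for every sample size. Strong confounding does not prevent the full gain. What limits the gain is the number of late cases, the drift in individual risk, and the upper tail of the frailty distribution. Supplement A discusses related work, and Supplement B contains all proofs.

## 2 Background

A trial assigns $n$ participants to each of placebo ($Z=0$) and vaccine ($Z=1$). An outcome $Y\in[0,1]$ is recorded at time $\tau$. The time $T$ of first infection is observed if it falls before the end of surveillance $L\ge\tau$. We call a participant an *early case* if $T\le\tau$ and a *late case* if $\tau<T\le L$.

Write $T(z)$ and $Y(z)$ for potential outcomes, and define

$$S(z)=I\{T(z)\le\tau\},\qquad F_z(t)=P\{T(z)\le t\},\qquad \rho_z=F_z(\tau),\qquad \rho=\rho_0>0 .$$

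The target is the additive Naturally Infected effect,

$$\Delta=\mathbb E\{Y(1)-Y(0)\mid S(0)=1\}.$$

**Assumption 1.** *Randomization, consistency and no interference.* The arms are independent random samples from one population, and $(T,Y)=(T(Z),Y(Z))$.

**Assumption 2.** *Monotonicity.* $S(1)\le S(0)$.

**Assumption 3.** *Exclusion restriction.* Each participant has an infection-free outcome $Y^\circ\in[0,1]$, and $Y(z)=Y^\circ$ whenever $S(z)=0$.

Nothing restricts the outcomes of the infected. Under these assumptions $\rho\Delta=\mathbb E\{Y(1)-Y(0)\}$.

Let $\hat\rho_z$ be the proportion of early cases in arm $z$. Given any estimate $\hat b$ of $\rho\Delta$, its *ratio estimator* is $\hat b/\hat\rho_0$ truncated to $[-1,1]$, and is zero if $\hat\rho_0=0$. Taking $\hat b$ to be the difference in arm means gives the usual exclusion restriction estimator $\hat\Delta_{\rm ER}$. Its error is at most of order $1/(\rho\sqrt n)$. If $S(0)$ were known for everyone, an error of order $(n\rho)^{-1/2}$ would be attainable. We call the latter the *oracle rate*.

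## 3 The limits of infection status

Suppose first that the data are $(X,Z,S,Y)$, where $X$ denotes baseline covariates. Consider the null hypothesis $Y(1)=Y(0)$ within the model given by Assumptions 1–3. Write $k_z(x,y)=P(S=1\mid Z=z,X=x,Y=y)$.

**Theorem 1.** *Let $P$ be an alternative for which there are versions satisfying $k_1\le k_0$. For every $n$ and every level-$\alpha$ test, there is a randomized level-$\alpha$ test that ignores $S$ and has the same power at $P$. If $Y$ is binary and there are no covariates, no test with rejection probability exactly $\alpha$ throughout the null is more powerful at $P$ than the randomized one-sided Fisher exact test of $Y$ against $Z$.*

The condition says that the vaccine does not appear to raise infection risk at any level of the covariates and outcome. It holds, for example, whenever $Y\perp Z\mid S,X$. At such alternatives, no use of infection status can raise the best attainable power. For a proof, see Supplement B.1.

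## 4 Estimation using late cases

### 4.1 A model for persistent confounding

**Assumption 4.** *Persistent risk.* There is an unmeasured variable $U$, of which $Y^\circ$ is a function, such that for $z=0,1$ and $t\le L$,

$$P\{T(z)>t\mid U\}=\exp\Big\{-\Lambda_z\int_0^t\xi_z(t',U)\,dA_z(t')\Big\}.$$

Here $A_z$ is continuous and nondecreasing with $A_z(0)=0$. The frailty $\Lambda_z\ge0$ is a function of $U$ with $\mathbb E\Lambda_z=1$ and $\mathbb E\Lambda_z^p\le K$, and $|\log\xi_z|\le\eta$.

The baseline hazards $A_0$ and $A_1$ are unknown and unrelated, which permits seasonality and waning. The frailties $\Lambda_0$ and $\Lambda_1$ may differ, which permits all-or-nothing protection and vaccine response that depends on prognosis. Their dependence on $Y^\circ$ is unrestricted, so an estimator based on principal ignorability can have bias of order one. Principal ignorability holds in the special case $\Lambda_0=\Lambda_1=1$, $\eta=0$.

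The *drift* $\eta$ bounds the change in a person's relative risk during the trial. It includes any effect of the outcome on later susceptibility.

### 4.2 An extrapolation estimator

Let $\beta_z=\mathbb E\{Y(z)-Y^\circ\}$ be the burden of the outcome caused by infection in arm $z$. Then $\rho\Delta=\beta_1-\beta_0$. For $t\in[\tau,L]$, Assumption 3 gives

$$\mathbb E[Y(z)I\{T(z)\le t\}]=\beta_z+\mathbb E[Y^\circ I\{T(z)\le t\}]. \tag{1}$$

Plot the left side against cumulative incidence $F_z(t)$. The last term vanishes at zero incidence and, without drift, is a smooth function of incidence. Thus $\beta_z$ is the intercept found by extending the late part of the plot back to zero. Working on the scale of incidence removes the need to estimate $A_z$ or the frailty distribution.

Suppose that surveillance yields at least $\kappa\in(0,1]$ late cases per early case, in the sense that $F_z(L)\ge(1+\kappa)\rho_z$. Order the observed cases in arm $z$ by infection time. Let $\hat C_z(i/n)$ be the sum of the first $i$ outcomes divided by $n$. Interpolate linearly, and keep $\hat C_z$ constant after the last case. For a degree $d\ge1$, define

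$$\hat\beta_{z,d}=\sum_{j=0}^d w_j\,\hat C_z\{\hat\rho_z(1+j\kappa/d)\},\qquad w_j=\prod_{i\in\{0,\dots,d\}\setminus\{j\}}\frac{d/\kappa+i}{i-j}. \tag{2}$$

This is the intercept of the polynomial through $d+1$ equally spaced points of the plot. Let $\hat\Delta_d$ be the ratio estimator based on $\hat\beta_{1,d}-\hat\beta_{0,d}$. Degree one compares early cases directly with late cases. Higher degrees correct for the depletion of susceptible participants.

### 4.3 The minimax rate

Fix $p>1$, $K>1$ and $\theta\in[0,1)$, and let $q=\lceil p\rceil-1$. Let $n\ge1$, $\rho\in(0,1/4]$, $\kappa\in(0,1]$ and $\eta\in[0,1]$ be arbitrary. Take any continuous incidence curves with $F_z(0)=0$, $F_z(L)<1$ and

$$F_0(\tau)=\rho,\qquad \rho_1\le\theta\rho,\qquad F_0(L)=(1+\kappa)\rho,\qquad F_1(L)\ge(1+\kappa)\rho_1 .$$

Let $\mathcal M$ be the set of laws that have these curves and satisfy Assumptions 1–4. Define

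$$\sigma=\frac1{\sqrt{n\rho\kappa}}+\eta,\qquad \ell=1+\frac{\max\{0,\log(\rho^{p-1}/\sigma)\}}{\log(e/\kappa)},$$

$$r_{\rm late}=\sum_{j=0}^{q-1}\min\{\rho^j,\sigma\kappa^{-j}\}+\frac{\rho^{p-1}}{\ell^{\,p}},\qquad r=\min\Big\{\frac1{\rho\sqrt n},\ r_{\rm late}\Big\}. \tag{3}$$

For frailty with bounded variance ($p=2$), this reads $r_{\rm late}=\min\{1,\sigma\}+\rho/\ell^2$.

**Theorem 2.** *There are constants $c,C>0$, depending only on $(p,K,\theta)$, with the following properties.*

*(i) Either $\hat\Delta_{\rm ER}$ or some $\hat\Delta_d$ has root mean squared error at most $Cr$ throughout $\mathcal M$. The choice depends only on $(n,\rho,\kappa,\eta,p,K)$.*

*(ii) The model $\mathcal M$ contains a law with $Y(1)=Y(0)$ and a law with $\Delta\ge cr$, both with binary outcomes, under which the data from the whole trial are within total variation distance $1/2$.*

*Consequently, with the infimum taken over all estimators,*

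$$\frac{c}{4}\,r\ \le\ \inf_{\hat\Delta}\ \sup_{P\in\mathcal M}\ \{\mathbb E_P(\hat\Delta-\Delta)^2\}^{1/2}\ \le\ C\,r .$$

The proof is in Supplements B.2–B.4. The lower bound holds even if the incidence curves are known, whereas the estimators do not use their shape. By part (ii) and Chebyshev's inequality, $r$ is also the order of the smallest effect that can be detected uniformly with a valid test. Three consequences follow from (3).

*When dilution is unavoidable.* If $\kappa\le\rho$ or $\eta=1$, then $r$ has order $\min\{1,1/(\rho\sqrt n)\}$. The same lower bound applies with no late cases, since discarding data cannot help. Without extra surveillance, even perfectly stable risk and exact infection times leave the worst-case sample size at order $\rho^{-2}$.

*When it can be overcome.* Suppose that $\rho\to0$ and $n\rho^2$ stays bounded, so that the marginal comparison is too noisy. Then uniformly consistent estimation is possible if and only if $n\rho\kappa\to\infty$ and $\eta\to0$. For fixed $\kappa$, any effect $\delta$ above a constant multiple of $\eta+\rho^{p-1}$ is detectable with on the order of $1/(\rho\delta^2)$ participants.

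*When the oracle rate is attainable.* Fix $\kappa$, and let $\eta=0$ and $\rho=n^{-\gamma}$ with $0<\gamma<1$. Table 1 shows the three resulting regimes.

**Table 1.** Minimax error under stable individual risk.

| Range of $\gamma$ | Order of the minimax error | Attained by |
|---|---|---|
| $\gamma\ge 1/(2p-1)$ | $(n\rho)^{-1/2}$ | $\hat\Delta_q$ |
| $1/(2p)\le\gamma<1/(2p-1)$ | $\rho^{p-1}(\log n)^{-p}$ | $\hat\Delta_d$ with $d$ of order $\log n$ |
| $\gamma<1/(2p)$ | $1/(\rho\sqrt n)$ | $\hat\Delta_{\rm ER}$ |

Gamma and log-normal frailties have moments of all orders. For them, a sufficiently high fixed degree attains the oracle rate at every $\gamma\in(0,1)$, without using the form of the distribution.

### 4.4 Confidence intervals

When infection is rare enough, the direct comparison supports ordinary Wald inference. In arm $z$, let $N_z$ and $N_z'$ count the early and late cases, and let $v_z$ and $v_z'$ be their sample outcome variances. Let $D_z$ be the mean outcome of early cases minus that of late cases. Define

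$$\tilde\Delta=\frac{N_1}{N_0}D_1-D_0,\qquad 
{\rm se}^2=\frac{N_1^2}{N_0^2}\Big\{\frac{v_1}{N_1}+\frac{v_1'}{N_1'}+D_1^2\Big(\frac1{N_0}+\frac1{N_1}\Big)\Big\}+\frac{v_0}{N_0}+\frac{v_0'}{N_0'} .$$

From here on, $\epsilon=\min\{1,p-1\}$.

**Theorem 3.** *Consider a sequence of laws satisfying Assumptions 1–4, with $(p,K)$ fixed and $F_z(L)=(1+\kappa)\rho_z$. Suppose that $\rho_1/\rho$ and the four population outcome variances are bounded away from zero. If $n\rho\kappa\to\infty$ and $\sqrt{n\rho\kappa}\,(\eta+\rho^\epsilon)\to0$, then $(\tilde\Delta-\Delta)/{\rm se}$ converges in distribution to a standard normal variable.*

## 5 Two variations on the design

### 5.1 Dated outcomes without extra surveillance

Some outcomes come with a date, as does the first antibiotic course. For an event at time $t$, the participants infected between $t$ and $\tau$ can act as late cases.

Let $Y(z)=I\{R(z)\le\tau\}$ and $Y^\circ=I(R^\circ\le\tau)$, where the infection-free date $R^\circ$ is a function of $U$. Assume that infection does not act backward in time, so that $\min\{R(z),T(z)\}=\min\{R^\circ,T(z)\}$. Let $N_z(t)$ count the infections in arm $z$ by time $t$, and define

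$$\hat\beta_z^{\rm date}=\frac1n\sum_{i:\,Z_i=z,\ T_i\le\tau}\Big\{I(T_i\le R_i\le\tau)-I(R_i<T_i)\frac{N_z(R_i)}{N_z(\tau)-N_z(R_i)}\Big\}.$$

The second term is read as zero when its indicator is zero.

**Theorem 4.** *Suppose that Assumptions 1–4 hold with $\eta=0$ and $L=\tau$. In each arm with $\rho_z>0$, suppose that $P(R^\circ\in dt\mid\Lambda_z)\le B\,dF_z(t)/\rho_z$ on $[0,\tau]$. Then the ratio estimator based on $\hat\beta_1^{\rm date}-\hat\beta_0^{\rm date}$ has mean absolute error at most*

$$C(p,K,B)\Big[\Big\{\frac{\log(e+n\rho)}{n\rho}\Big\}^{1/2}+\rho^\epsilon\Big].$$

The condition involving $B$ requires the pathogen to circulate whenever outcomes occur.

### 5.2 Dropping the exclusion restriction

A leaky vaccine multiplies everyone's hazard by a common factor, which may vary over time. For such a vaccine, a longer extension removes the need for the exclusion restriction, the moment condition and rare infection.

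**Theorem 5.** *Suppose that Assumptions 1–2 hold, and that $Y(1)=Y^\circ$ when $S(1)=0$, where $Y^\circ$ is a function of $U$. Suppose that $P\{T(z)>t\mid U\}=\exp\{-\Lambda A_z(t)\}$, with $A_z$ as in Assumption 4 and the same finite $\Lambda\ge0$ in both arms. If $F_1(\tau^*)=\rho$ for some $\tau^*\in[\tau,L]$, then*

$$\Delta=\mathbb E(Y\mid Z=1,T\le\tau^*)-\mathbb E(Y\mid Z=0,T\le\tau).$$

*The ratio estimator based on $\hat C_1(\hat\rho_0)-\hat C_0(\hat\rho_0)$ has root mean squared error at most $6/\sqrt{n\rho}$.*

In words, one compares the outcomes recorded at time $\tau$ between the first $N_0$ cases of each arm.

## 6 Comparing sample sizes

Let $\rho_1=\theta\rho$ and $F_z(L)=(1+\kappa)\rho_z$. Suppose that there is no effect and no confounding, so that all methods are valid, and let $v$ be the outcome variance. To first order as $\rho\to0$, the variances of the exclusion restriction estimator, the principal ignorability estimator and $\tilde\Delta$ are, respectively,

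$$\frac{2v}{n\rho^2},\qquad \frac{(1+\theta)v}{n\rho},\qquad \Big(1+\frac1\kappa\Big)\frac{(1+\theta)v}{n\rho}.$$

With as many late cases as early cases, giving up principal ignorability therefore doubles the sample size. Table 2 evaluates these formulas. It does not include the bias of order $\eta+\rho^\epsilon$ that $\tilde\Delta$ can have under confounding.

**Table 2.** Approximate participants per arm for 80% power at two-sided level 0.05, with $|\Delta|=0.2\sqrt v$, efficacy 60% and $\kappa=1$.

| $\rho$ | Exclusion restriction | Principal ignorability | Late cases |
|---|---|---|---|
| 0.10 | 39,200 | 2,750 | 5,490 |
| 0.05 | 157,000 | 5,490 | 11,000 |
| 0.01 | 3,920,000 | 27,500 | 54,900 |

## 7 Discussion

The gain in power that motivated the Naturally Infected estimand does not require the absence of unmeasured confounding. It is enough that the confounding persists over time and that infections continue to be recorded. Trials that already follow participants for a second season may hold the necessary data.

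Persistence is a substantive assumption. A short illness that raises both the outcome and susceptibility would produce drift, and Theorem 2 shows that no analysis can avoid the resulting loss. We would therefore treat $\eta$ as a sensitivity parameter.

Our results also have technical limits. The best degree depends on $(p,K,\eta)$, and we do not give a data-driven choice. The weights in (2) grow quickly with the degree, so low degrees are the likely choice in practice. We have not optimized the constants, treated loss to follow-up or covariate adjustment, or studied the estimators by simulation.

# Supplemental Material

## A Relationship to existing literature

The estimand, the dilution problem and the simulation finding addressed by Theorem 1 are due to Codi et al. (2026). Assumption 3 is an individual-level version of their exclusion restriction, in the tradition of Angrist et al. (1996). Our lower bounds therefore also apply under their weaker version. Jiang et al. (2022) give efficiency theory under principal ignorability. Rubin (1998) and Forastiere et al. (2018) sought more power from compliance data through posterior predictive tests. Theorem 1 concerns tests that hold their level at every null law. Ashby et al. (2026) improve the precision of prevention trials by a different route, adjustment for negative control infections.

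Future cases and future-treated units have served as controls in epidemiology (Wang et al., 2011) and economics (Fadlon and Nielsen, 2021). The estimator $\tilde\Delta$ applies this idea within each arm. Depletion under frailty is classical (Vaupel et al., 1979), and Abbring and van den Berg (2003) use mixed proportional hazards to identify effects from the timing of events. We know of no earlier minimax analysis of such comparisons as the event becomes rare.

Theorem 4 is related to self-controlled designs (Farrington et al., 2009; Denz et al., 2026). Theorem 5 carries to infection times the idea of Behaghel et al. (2015), who equalize survey response rates using the number of contact attempts. Its statistic resembles the chop-lump statistic of Follmann et al. (2009), with late cases in place of zeros.

Mathematically, (2) extrapolates a mixture of exponentials. Such problems arise in the prediction of unseen species (Orlitsky et al., 2016; Polyanskiy and Wu, 2019), and our balance between bias and amplified noise follows that literature. Brown and Grabovsky (2024) show that completely monotone functions cannot in general be stably extrapolated toward the origin. Here the moment bound makes this possible, but the argument of the transform is itself unobserved. The bound on polynomial powers in Supplement B.4 is a classical stability estimate (Thomée, 1965), which we prove for completeness.

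## B Proofs

The constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $(p,K,\theta)$, and in Supplement B.6 also on $B$. We write $\|\cdot\|$ for the $L_2$ norm.

### B.1 Proof of Theorem 1

Given $(X_i,Z_i,Y_i)$, draw independent uniform variables $V_i$ and set $S_i'(z)=I\{V_i\le k_z(X_i,Y_i)\}$. Apply the original test to $(X_i,Z_i,S_i'(Z_i),Y_i)$. The new test does not use $S$. Under $P$, its input has the same law as the original data, so the power is unchanged.

Under a null law, take $Y^\circ=Y(0)=Y(1)$. Since $k_1\le k_0$, we have $S'(1)\le S'(0)$. The input is thus generated by another null law satisfying Assumptions 1–3. The new test therefore has level $\alpha$, and its null rejection probability is constantly $\alpha$ if that of the original test is.

For binary $Y$ without covariates, $\sum_iY_i$ is complete and sufficient under the null. A test with constant null rejection probability $\alpha$ thus has conditional size $\alpha$ given this sum. The conditional likelihood ratio is monotone in the number of outcomes in the vaccine arm. By the Neyman–Pearson lemma, the randomized Fisher test in the direction of the alternative is most powerful. ∎

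### B.2 Preliminary results

Every ratio estimator satisfies

$$\rho|\hat\Delta-\Delta|\le\hat\rho_0|\hat\Delta-\Delta|+2|\hat\rho_0-\rho|\le|\hat b-\rho\Delta|+3|\hat\rho_0-\rho|, \tag{S1}$$

and $\|\hat\rho_0-\rho\|\le\sqrt{\rho/n}$. In particular, $\|\hat\Delta_{\rm ER}-\Delta\|\lesssim\min\{1,1/(\rho\sqrt n)\}$.

Fix an arm with $\rho_z>0$ and drop the index $z$ where possible. Define

$$\Phi(s)=\mathbb E(1-e^{-\Lambda s}),\qquad M(s)=\mathbb E\{Y^\circ(1-e^{-\Lambda s})\},\qquad H=M\circ\Phi^{-1}.$$

The first $q$ derivatives of $\Phi$ and $M$ are bounded by $K$. Their $q$th derivatives are Hölder of order $p-q$, because

$$\mathbb E\{\Lambda^q\min(1,\Lambda|s-s'|)\}\le K|s-s'|^{p-q}.$$

Also $0\le1-\Phi'(s)\le Ks^\epsilon$. Hence there is $u_*>0$, depending only on $(p,K)$, such that for $u\in[0,u_*]$,

$$\Phi'\{\Phi^{-1}(u)\}\ge\tfrac12,\qquad u\le\Phi^{-1}(u)\le2u,\qquad \Phi^{-1}(u)=u+O(u^{1+\epsilon}).$$

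By the chain rule, $\Phi^{-1}$ and $H$ have $q$ bounded derivatives on $[0,u_*]$, and the $q$th is Hölder of order $p-q$. All of these bounds depend only on $(p,K)$. In the next two lemmas we assume $2\rho\le u_*$.

**Lemma S1.** *If $t\le t'\le L$ and $F(t')\le2\rho$, then*

$$\mathbb E\{Y^\circ I(t<T\le t')\}=H\{F(t')\}-H\{F(t)\}+O(\eta)\{F(t')-F(t)\}.$$

*Proof.* Fix a time $t$ with $F(t)\le2\rho$, and let $s=\Phi^{-1}\{F(t)\}$. Assumption 4 gives $\Phi\{e^{-\eta}A(t)\}\le F(t)\le\Phi\{e^\eta A(t)\}$. The conditional cumulative hazard is therefore $\Lambda s\zeta$ for some $\zeta$ with $|\log\zeta|\le2\eta$.

For $x\ge0$ we have $|e^{-x\zeta}-e^{-x}|\le|\log\zeta|$. So the density of $T$ given $U$, with respect to $dA$, is

$$\xi\Lambda e^{-\Lambda s\zeta}=\Lambda e^{-\Lambda s}+O(\eta)\Lambda .$$

Let $f$ be the marginal density at $t$, and let $h=\mathbb E(Y^\circ\mid T=t)\in[0,1]$. Taking expectations gives $f=\Phi'(s)+O(\eta)$ and $hf=M'(s)+O(\eta)$. Thus $h\Phi'(s)=M'(s)+O(\eta)$. Since $\Phi'(s)\ge1/2$, we obtain $h=H'\{F(t)\}+O(\eta)$. Integrating against the continuous distribution $F$ proves the lemma. ∎

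Let $u_j=\rho_z(1+j\kappa/d)\le2\rho$, and define ${\rm err}(f)=\sum_jw_jf(u_j)-f(0)$. The $w_j$ are the Lagrange weights for evaluation at zero. They sum to one, and ${\rm err}$ vanishes on polynomials of degree at most $d$. Moreover,

$$\sum_j|w_j|\le\Big(\frac{2d}\kappa\Big)^d\sum_j\frac1{j!\,(d-j)!}\le\Big(\frac{4e}\kappa\Big)^d. \tag{S2}$$

**Lemma S2.** *(a) If $1\le d\le q$, then $|{\rm err}(H)|\lesssim\rho^{\min(d+1,\,p)}$.*

*(b) If $d\ge q^2$, then $|{\rm err}(H)|\lesssim(\rho/d)^p+(4e/\kappa)^d\rho^{p+\epsilon}$.*

*Proof.* (a) In terms of divided differences, $|{\rm err}(H)|=|H[0,u_0,\dots,u_d]|\prod_ju_j$. If $d<q$, the divided difference is bounded, which gives the claim. If $d=q$, then

$$u_qH[0,u_0,\dots,u_q]=H[u_0,\dots,u_q]-H[0,u_0,\dots,u_{q-1}].$$

The right side is a difference of two values of $H^{(q)}/q!$ on $[0,2\rho]$, so it is $O(\rho^{p-q})$. The remaining product of nodes is at most $(2\rho)^q$.

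(b) Let $\mu=\mathbb E(Y^\circ\Lambda)\in[0,1]$ and $G=M-\mu\Phi$. Then $G(0)=G'(0)=0$ and $H(u)=\mu u+G\{\Phi^{-1}(u)\}$. Let $\Pi$ and $Q$ be the Taylor polynomials of degree $q$ at zero of $G$ and $\Phi^{-1}$. On the relevant intervals,

$$|\Pi'(s)|\lesssim|s|,\qquad |(G-\Pi)'(s)|\lesssim s^{p-1},\qquad \Phi^{-1}(u)=Q(u)+O(u^p).$$

It follows that

$$\Pi\{\Phi^{-1}(u)\}=\Pi\{Q(u)\}+O(u^{p+1}),\qquad (G-\Pi)\{\Phi^{-1}(u)\}=(G-\Pi)(u)+O(u^{p+\epsilon}).$$

Thus $H(u)$ equals $G(u)$, plus a polynomial of degree at most $q^2$, plus $O(u^{p+\epsilon})$. By (S2),

$${\rm err}(H)={\rm err}(G)+O\{(4e/\kappa)^d\rho^{p+\epsilon}\}.$$

To bound ${\rm err}(G)$, fix $\lambda\ge0$ and write the interpolant of $u\mapsto e^{-\lambda u}$ in Newton's form. Its $i$th divided difference has sign $(-1)^i$, as does $\prod_{j<i}(0-u_j)$. At zero, every term of the interpolant is therefore nonnegative, and so is the remainder. Hence

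$$0\le1-\sum_jw_je^{-\lambda u_j}\le\min\Big\{1,\frac{(2\rho\lambda)^{d+1}}{(d+1)!}\Big\}\le\Big(\frac{2e\rho\lambda}{d}\Big)^p,$$

where the last step uses $d+1\ge p$. Since $G(u)=\mathbb E\{(Y^\circ-\mu)(1-e^{-\Lambda u})\}$, we conclude that $|{\rm err}(G)|\le K(2e\rho/d)^p$. ∎

### B.3 Proof of Theorem 2(i)

If $2\rho>u_*$, then $1/(\rho\sqrt n)\lesssim\sigma$ and $\hat\Delta_{\rm ER}$ attains the rate. It also does so if $r_{\rm late}\ge1/(\rho\sqrt n)$ or $\sigma>1$. Assume that none of these holds.

**Sampling error.** An arm with $\rho_z=0$ has $\hat\beta_{z,d}=\beta_z=0$, so fix an arm with $\rho_z>0$. Let $\hat F$ be its empirical incidence curve and $\hat J(t)=n^{-1}\sum_iY_iI(T_i\le t)$. Choose fixed times $t_j\in[\tau,L]$ with $F(t_j)=u_j$, and write $\hat u_j=\hat\rho_z(1+j\kappa/d)$.

The function $\hat C$ is 1-Lipschitz and $\hat C\{\hat F(t)\}=\hat J(t)$. Therefore

$$|\hat C(\hat u_j)-\hat J(t_j)|\le\big|(j\kappa/d)\hat\rho_z-\{\hat F(t_j)-\hat F(\tau)\}\big|.$$

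The expression inside the bars on the right has mean zero and standard deviation at most $2\sqrt{\kappa\rho/n}$. The standard deviations of $\hat J(t_j)-\hat J(\tau)$ and $\hat J(\tau)$ are at most $\sqrt{\kappa\rho/n}$ and $\sqrt{\rho/n}$. Equation (1) and Lemma S1 now give

$$\|\hat J(\tau)-\beta-H(u_0)\|\lesssim\rho\sigma,\qquad \|\hat C(\hat u_j)-\hat J(\tau)-H(u_j)+H(u_0)\|\lesssim\kappa\rho\sigma .$$

Since $\hat\beta=\hat J(\tau)+\sum_jw_j\{\hat C(\hat u_j)-\hat J(\tau)\}$ and $H(0)=0$, we get

$$\|\hat\beta-\beta-{\rm err}(H)\|\lesssim\kappa\rho\sigma(4e/\kappa)^d .$$

Combining this bound in both arms with Lemma S2 and (S1) yields

$$\|\hat\Delta_d-\Delta\|\lesssim\sigma\kappa^{1-d}+\rho^{\min(d,\,p-1)}\qquad(1\le d\le q), \tag{S3}$$

$$\|\hat\Delta_d-\Delta\|\lesssim(4e/\kappa)^d(\sigma+\rho^{p-1+\epsilon})+\rho^{p-1}d^{-p}\qquad(d\ge q^2). \tag{S4}$$

**Choice of degree.** Put $\ell_0=1+6q^2/\epsilon$, and suppose first that $\ell<\ell_0$. If some $j\in\{1,\dots,q-1\}$ has $\sigma\kappa^{-j}>\rho^j$, let $d$ be the smallest such $j$. The two terms in (S3) are then the summands of (3) with indices $d-1$ and $d$. Otherwise take $d=q$. The first term in (S3) is then the summand with index $q-1$, and the second is at most $\ell_0^p\rho^{p-1}/\ell^p$. In both cases the error is $O(r_{\rm late})$.

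Now suppose that $\ell\ge\ell_0$, and put $a=\rho^{p-1}/\sigma=(e/\kappa)^{\ell-1}$. From

$$\rho^{p-1}\ell^{-p}\le r_{\rm late}\le1/(\rho\sqrt n)\le\sigma\rho^{-1/2}$$

we get $a\ell^{-p}\le\rho^{-1/2}$. Since $\ell\le1+\log a$, we have $\ell^p\lesssim a^{1/2}$ and hence $a\lesssim1/\rho$. It follows that $\sigma+\rho^{p-1+\epsilon}\lesssim\rho^{p-1}a^{-\epsilon}$.

Take $d=\lfloor\epsilon(\ell-1)/6\rfloor\ge q^2$. Then $(4e/\kappa)^d\le(e/\kappa)^{3d}\le a^{\epsilon/2}$. By (S4) and $a\ge e^{\ell-1}$,

$$\|\hat\Delta_d-\Delta\|\lesssim\rho^{p-1}(a^{-\epsilon/2}+d^{-p})\lesssim\rho^{p-1}\ell^{-p}\le r_{\rm late}.\qquad∎$$

### B.4 Proof of Theorem 2(ii)

We first reduce the lower bound to finding a Laplace transform that is large at zero and nearly flat over the late period.

**Lemma S3.** *Let $\nu$ be a signed measure with finite support in $[2,\infty)$, and let $f(s)=\int e^{-xs}d\nu(x)$. Suppose that*

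$$\int x^p\,d|\nu|\lesssim1,\qquad f(0)>0,\qquad f(\rho)=0,\qquad \sup_{\rho\le s\le(1+8\kappa)\rho}|f'(s)|\lesssim\sigma .$$

*Then $\mathcal M$ contains a law with $Y(1)=Y(0)$ and a law with $\Delta\gtrsim\min\{f(0),n^{-1/2}\}/\rho$. Both have binary outcomes, and their data are within total variation distance $1/2$.*

*Proof.* Let $c_0\le\min\{1/4,1-\theta\}$ be a sufficiently small constant, and let $\omega$ denote the supremum of $|f'|$ above. Multiply $\nu$ by a small constant times $\min\{1,n^{-1/2}/f(0)\}$, so that

$$\int x^p\,d|\nu|\le c_0,\qquad \omega\le c_0\sigma,\qquad f(0)\le c_0n^{-1/2}.$$

It suffices to obtain $\Delta\gtrsim f(0)/\rho$ for the rescaled $f$. We construct two laws, $P_+$ and $P_-$.

*Types.* Let $m\le c_0$ be the total mass of $|\nu|$. A fraction $1-m$ of participants have a common risk level $x=b$, with $Y^\circ$ given by a fair coin. The others have levels $x$ distributed according to $|\nu|$. Under $P_+$, these others have $Y^\circ=1$ on the positive part of $\nu$ and $Y^\circ=0$ on its negative part. The law $P_-$ replaces $Y^\circ$ by $1-Y^\circ$ for everybody and keeps the infection times. The variable $U$ records the type and $Y^\circ$.

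*Placebo infection times.* Given the type, let $W$ be exponential with rate $x$. Choose $b$ so that $P(W\le\rho)=\rho$, that is,

$$(1-m)(1-e^{-b\rho})+\int(1-e^{-x\rho})\,d|\nu|=\rho .$$

The integral is at most $c_0\rho$. Hence $1-e^{-b\rho}\in[(1-c_0)\rho,\ \rho/(1-c_0)]$ and $b\in[1/2,2]$.

Define $s(t)$ by $P\{W\le s(t)\}=F_0(t)$, so that $s(\tau)=\rho$. Let $T(0)=\inf\{t\le L:s(t)\ge W\}$, with $\inf\emptyset=\infty$. Then $T(0)$ has incidence curve $F_0$. It satisfies Assumption 4 with $\xi_0=1$, $\Lambda_0=x/\mathbb Ex$ and $A_0(t)=s(t)\,\mathbb Ex$, because

$$\mathbb E\Lambda_0^p\le(1+2^pc_0)/(1-c_0)^p\le K$$

for small $c_0$.

Write $s_L=s(L)$. Since $F_0(L)\le1/2$, we have $(1-m)e^{-bs}\ge1/4$ for $s\le s_L$. The density of $W$ is thus at least $1/8$ there, and $s_L\le(1+8\kappa)\rho$. By construction,

$$P_+(Y^\circ=1,W>s)-P_-(Y^\circ=1,W>s)=f(s). \tag{S5}$$

*Vaccine infection times.* Let $T(1)$ have incidence curve $F_1$ independently of $U$, so that $\Lambda_1=1$ and $A_1=-\log(1-F_1)$. Every type has placebo risk at least $(1-c_0)\rho\ge\rho_1$ by time $\tau$. Coupling $T(0)$ and $T(1)$ through their conditional quantiles given $U$ therefore ensures monotonicity.

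*Outcomes.* Under $P_-$, put $Y(0)=Y(1)=Y^\circ$. Under $P_+$, put $Y(z)=Y^\circ$ if $S(z)=0$. If $S(z)=1$, draw $Y(z)$ from the conditional law of $Y^\circ$ given $T(z)$ under $P_-$. Both laws belong to $\mathcal M$, and early cases have the same distribution under both. By (S5), the effect under $P_+$ satisfies

$$\rho\Delta=(1-\rho_1)f(0)-f(\rho)=(1-\rho_1)f(0).$$

*Distance between the data.* The squared Hellinger distance between densities $g_+$ and $g_-$ is at most $\int(g_+-g_-)^2/(g_++g_-)$. For one vaccine recipient, this is at most $2f(0)^2\le2c_0^2/n$.

For a placebo recipient who is not an early case, the data are a fixed function of $Y^\circ$ and $W$ censored at $s_L$. By (S5) and $|f(s_L)|\le8\kappa\rho\omega$, the squared distance for one placebo recipient is at most

$$16\int_\rho^{s_L}f'(s)^2\,ds+4f(s_L)^2\lesssim\kappa\rho\,\omega^2 .$$

If $\eta\le(n\rho\kappa)^{-1/2}$, this is $O(c_0^2/n)$.

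If instead $\eta>(n\rho\kappa)^{-1/2}$, then $\omega\le2c_0\eta$, and we use drift to hide the difference. For participants of the common type with $Y^\circ=y$ under $P_+$, replace the survival function of $W$ on $[\rho,s_L]$ by

$$e^{-bs}-(2y-1)f(s)/(1-m).$$

Leave it unchanged before $\rho$, and again obtain $P_-$ by reversing $Y^\circ$. The new function is continuous at $\rho$ because $f(\rho)=0$. On this interval $e^{-bs}\ge1/4$, $|f'|\le\omega$ and $|f|\le2\omega$. Its hazard is therefore $b\{1+O(c_0\eta)\}$, which satisfies Assumption 4 for small $c_0$. The change does not affect $F_0$ or $\Delta$. It cancels (S5) on $[\rho,s_L]$, so the placebo data now have the same law under $P_+$ and $P_-$.

In either case, squared Hellinger distances are subadditive over independent participants. The total variation distance for the whole trial is thus $O(c_0)$, which is at most $1/2$ for small $c_0$. ∎

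The rate $r_{\rm late}$ is a sum of $q+1$ terms. It remains to find, for each term, an $f$ satisfying Lemma S3 with $f(0)/\rho$ at least a constant times that term.

**The terms $\min\{\rho^j,\sigma\kappa^{-j}\}$.** Take

$$f(s)=a_je^{-2s}(e^{-s}-e^{-\rho})^{j+1},\qquad a_j=\min\{1,\sigma(\kappa\rho)^{-j}\}.$$

The corresponding measure is supported on $\{2,\dots,j+3\}$ and has total variation at most $2^{j+1}$. Clearly $f(\rho)=0$. On the required interval $|e^{-s}-e^{-\rho}|\le8\kappa\rho$, so $|f'|\lesssim a_j(\kappa\rho)^j\le\sigma$. Finally, $f(0)/\rho\gtrsim a_j\rho^j=\min\{\rho^j,\sigma\kappa^{-j}\}$.

**The term $\rho^{p-1}/\ell^p$.** Consider the polynomial

$$g(\zeta)=\zeta^3\Big(\frac{1+\zeta}2\Big)^5\frac{e\zeta-1}{e-1},$$

for which $g(1)=1$ and $g(1/e)=0$. Write $g(\zeta)^d=\sum_kc_k\zeta^k$. We claim that $\sum_k|c_k|$ is bounded uniformly in $d\ge1$.

For $\zeta=e^{i\phi}$ and $y=\sin^2(\phi/2)$, the inequality $4e/(e-1)^2<4$ gives

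$$|g(\zeta)|^2=(1-y)^5\Big\{1+\frac{4e}{(e-1)^2}\,y\Big\}\le e^{-y}.$$

Parseval's identity then gives $\sum_kc_k^2\lesssim d^{-1/2}$. With $k_0=d\,g'(1)$,

$$\sum_k(k-k_0)c_k\zeta^k=d\,g(\zeta)^{d-1}\{\zeta g'(\zeta)-g'(1)g(\zeta)\}.$$

The factor in braces vanishes at $\zeta=1$, so it is $O(|\phi|)$. A second use of Parseval's identity gives $\sum_k(k-k_0)^2c_k^2\lesssim d^2d^{-3/2}=d^{1/2}$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_k|c_k|\Big)^2\le\sum_k\frac1{1+(k-k_0)^2/d}\ \sum_kc_k^2\Big\{1+\frac{(k-k_0)^2}d\Big\}\lesssim d^{1/2}d^{-1/2}=1,$$

which proves the claim.

Now take $d=\lceil\ell\rceil$ and $f(s)=(\rho/d)^p\,g(e^{-s/\rho})^d$. Its measure is supported on $[3d/\rho,\,9d/\rho]$, so the claim gives $\int x^p\,d|\nu|\lesssim1$. Again $f(\rho)=0$. For $1\le s/\rho\le1+8\kappa$,

$$|g(e^{-s/\rho})|\le\frac{8\kappa e^{-3}}{e-1}\le\frac\kappa e .$$

On this interval, therefore,

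$$|f'(s)|\lesssim(\rho/d)^{p-1}(\kappa/e)^{d-1}\le\rho^{p-1}(\kappa/e)^{\ell-1}\le\sigma .$$

Finally, $f(0)/\rho=\rho^{p-1}/d^p\gtrsim\rho^{p-1}/\ell^p$.

Applying Lemma S3 to the largest of the $q+1$ terms proves part (ii). Under the two resulting laws, the mean absolute errors of any estimator sum to at least $cr(1-1/2)$. This gives the lower bound $cr/4$. ∎

### B.5 Proof of Theorem 3

The hypotheses imply that $\rho\to0$ and $\eta\to0$. On $[0,2\rho]$ we have $H'(u)=H'(0)+O(\rho^\epsilon)$. By Lemma S1, the means of $Y^\circ$ among early and late cases thus differ by $O(\eta+\rho^\epsilon)$. The population version of $D_z$ is therefore $D_z^*=\beta_z/\rho_z+O(\eta+\rho^\epsilon)$, and

$$\tilde\Delta-\Delta=\frac{N_1}{N_0}(D_1-D_1^*)-(D_0-D_0^*)+\Big(\frac{N_1}{N_0}-\frac{\rho_1}\rho\Big)D_1^*+O(\eta+\rho^\epsilon).$$

Each of the four counts has expectation tending to infinity, and its ratio to that expectation tends to one in probability. Given the counts, the first two terms combine four independent means of bounded variables whose variances are bounded away from zero. By the Berry–Esseen theorem, their standardized sum is conditionally asymptotically normal.

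The third term depends only on the counts, so it is asymptotically independent of that sum. By the delta method, $N_1/N_0$ is asymptotically normal with variance equivalent to $(\rho_1/\rho)^2\{1/(n\rho)+1/(n\rho_1)\}$.

The total asymptotic variance has order $(n\rho\kappa)^{-1}$, and its ratio to ${\rm se}^2$ tends to one in probability. The bias is negligible on this scale by hypothesis. ∎

### B.6 Proof of Theorem 4

The bound is trivial unless $2\rho\le u_*$. Fix an arm with $\rho_z>0$. Since $R$ and $R^\circ$ agree before infection,

$$\beta=P(T\le R\le\tau)-P(T\le R^\circ\le\tau).$$

The first probability is estimated by a sample proportion with standard deviation at most $\sqrt{\rho/n}$. We turn to the second.

Among cases, $V=F(T)/\rho_z$ is uniform on $(0,1)$. On the event $R^\circ\le\tau$, put $V^\circ=F(R^\circ)/\rho_z$, and otherwise put $V^\circ=\infty$. Given $V=v$, the law of $U$ has density $\Lambda e^{-\Lambda s}/\Phi'(s)$ relative to its marginal law, where $s=\Phi^{-1}(\rho_zv)$. This density is within $2\{1-\Phi'(s)\}=O(\rho^\epsilon)$ of $\Lambda$ in $L_1$. Hence $(V^\circ,V)$ has a sub-density $h$ on the unit square with

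$$h(a,v)\le B,\qquad h(a,v)=h(a,0)+O(\rho^\epsilon).$$

Condition on the number of cases $N\ge1$, and on one case having $V^\circ=a<V$. Put $x=1-a$. That case receives weight $\Omega=N/(1+J)-1$, where $J$ is binomial with parameters $N-1$ and $x$. Direct summation gives

$$\bar\Omega(a):=\mathbb E\Omega=\frac{a-a^N}x\le\min\{N,1/x\},$$

$$\mathbb E\frac1{(1+J)^2}\le\mathbb E\frac1{(J+1)(J+2)}+\mathbb E\frac3{(J+1)(J+2)(J+3)}\le\frac1{(Nx)^2}+\frac3{(Nx)^3}.$$

Since $a^N\le1/(Nx)$, it follows that ${\rm Var}\,\Omega\le5/(Nx^3)$. Replacing each weight by $\bar\Omega$ therefore changes the average over cases, in $L_1$, by at most

$$\int_0^1Bx\Big(\frac5{Nx^3}\Big)^{1/2}dx\lesssim N^{-1/2}.$$

After this replacement, the terms are independent copies of $\bar\Omega(V^\circ)I(V^\circ<V)$. Their second moment is at most $\int_0^1Bx\min\{N,1/x\}^2dx\lesssim\log(e+N)$. Their mean is

$$\int_0^1(a-a^N)h(a,0)\,da+O(\rho^\epsilon)=P(T\le R^\circ\le\tau\mid T\le\tau)+O(\rho^\epsilon+1/N).$$

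Multiply by $N/n$ and average over $N$. We have $\mathbb E|N/n-\rho_z|\le\sqrt{\rho/n}$. By the Cauchy–Schwarz and Jensen inequalities, $\mathbb E\sqrt{N\log(e+N)}\le\sqrt{n\rho\log(e+n\rho)}$. Thus

$$\mathbb E|\hat\beta^{\rm date}-\beta|\lesssim\sqrt{\rho\log(e+n\rho)/n}+\rho^{1+\epsilon},$$

and (S1) completes the proof. ∎

### B.7 Proof of Theorem 5

The function $\Phi$ is common to both arms, and it is strictly increasing because $\rho>0$. Hence $F_1(\tau^*)=F_0(\tau)$ implies $A_1(\tau^*)=A_0(\tau)$. It follows that

$$\mathbb E\{S(0)-S(1)\mid U\}=e^{-\Lambda A_1(\tau)}-e^{-\Lambda A_1(\tau^*)}=P\{\tau<T(1)\le\tau^*\mid U\}.$$

By monotonicity, and because $Y^\circ$ is a function of $U$,

$$\mathbb E\{Y(1)S(0)\}=\mathbb E\{Y(1)S(1)\}+\mathbb E[Y^\circ\{S(0)-S(1)\}]=\mathbb E[Y(1)I\{T(1)\le\tau^*\}].$$

Dividing by $\rho$ gives the identity.

In the notation of Supplement B.3, $\hat C_0(\hat\rho_0)=\hat J_0(\tau)$ and $|\hat C_1(\hat\rho_0)-\hat J_1(\tau^*)|\le|\hat\rho_0-\hat F_1(\tau^*)|$. The variables $\hat\rho_0-\hat F_1(\tau^*)$ and $\hat J_1(\tau^*)-\hat J_0(\tau)-\rho\Delta$ each have mean zero and variance at most $2\rho/n$. By (S1), the root mean squared error is at most $(2\sqrt2+3)/\sqrt{n\rho}\le6/\sqrt{n\rho}$. ∎
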